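# Sharp Bounds on Heap Size for Encoding Arithmetic in Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito and Tatsuta translate every $\Pi^0_1$ formula of arithmetic into $\mathsf{SLN}$, the first-order logic of the intuitionistic points-to predicate with $0$ and successor. The formula is false of given numbers exactly when some heap refutes its translation at those numbers. This paper studies how large the refuting heaps must be, as a function of the largest argument $n$. Every bounded formula has a translation for which $O(n)$ cells suffice. No translation achieves $o(n)$ unless the formula is expressible with $0$ and successor alone. We then extend $\mathsf{SLN}$ by order, congruences and any finite set of Presburger relations, and prove a trichotomy: the least growth rate at which heaps represent a relation not definable without them is $n$, $\log n$ or $\log\log n$. For computable nondecreasing memory bounds, the same rate separates decidability from $\Sigma^0_1$-completeness for the problem of whether some arguments satisfy a formula on all heaps within the bound. Finally, with full addition, we determine up to constants the optimal heap size for refuting "$n$ is a square", at every nonsquare $n$.

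## 1. Introduction

Assertions about pointer programs often combine memory with arithmetic. Ito and Tatsuta [IT26] showed that very little of each makes validity undecidable. Their logic $\mathsf{SLN}$ has equality, the points-to predicate $\hookrightarrow$, the constant $0$ and the successor $s$. They translate each $\Pi^0_1$ formula into an $\mathsf{SLN}$ formula that *represents* it: at every assignment, the former is true if and only if the latter holds in all heaps.

Their proof refutes a false instance by a heap holding tables for addition, multiplication and order. This heap has $\Theta(N^4)$ cells, where $N$ bounds the values met in evaluating the instance. Even for a bounded formula, its size is a polynomial in the arguments whose degree grows with the formula. We ask how far this size can be reduced, by any translation at all, and how much stronger pointer arithmetic helps.

The *cost* of a formula at given arguments is the least number of cells in a heap that refutes it. We show that every bounded formula is represented in $\mathsf{SLN}$ with cost $O(n)$, where $n$ is the largest argument. Cost $o(n)$ is possible only for relations definable from $0$ and $s$, and these need no cells. This settles the worst-case order of growth for each bounded formula.

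Our main result covers $\mathsf{SLN}$ and every extension of it by order, congruences and a finite set of Presburger relations. These logics fall into three types.

| Type | Inequalities needed for the added relations | Example | Threshold $\theta(n)$ |
|---|---|---|---|
| 0 | difference constraints | $\mathsf{SLN}$ itself | $n$ |
| 1 | two variables per inequality | $y=2x$ | $\log n$ |
| 2 | more than two variables | $x+y=z$ | $\log\log n$ |

For each of these logics we prove the following.

1. A formula of cost $o(\theta(n))$ has bounded cost, and the relation it represents is definable without the heap (Theorem 5.5).
2. Some bounded formula that defines a non-Presburger set is represented with cost $O(\theta(n))$ (Theorem 6.4).
3. Let $f$ be computable and nondecreasing. Ask whether some arguments satisfy a given formula on all heaps with at most $f(n)$ cells. This problem is $\Sigma^0_1$-complete if $f=\Omega(\theta)$, and decidable otherwise (Theorem 7.1).

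These bounds concern formulas with free variables, and the lower bound in (1) holds at infinitely many arguments. For one natural formula we obtain a bound at every argument. With full addition, the optimal cost of refuting "$n$ is a square" has order $\log q(n)$, where $q(n)$ is the least modulus for which $n$ is not a square (Theorem 8.2).

For the lower bounds, we describe the refuting heaps with $m$ cells by linear inequalities whose coefficients do not depend on $m$. Eliminating the cells then shows that every attained cost is attained at small arguments. For the upper bounds, we store a short computation in the heap. The main step is to extract, from arbitrary Presburger relations, either multiplication by a rational number or addition on arbitrarily long intervals.

Earlier work on these logics is concerned with decidability. Validity is undecidable with two fields [CYO01]. With one field and no arithmetic, it is decidable when the separating implication is absent [BDL12]. We know of no earlier lower bounds on heap size that apply to all translations of arithmetic.

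Our statements have models in other subjects. The classical gap theorem concerns Turing machines with space $o(\log\log n)$ [SHL65], and our example for type 2 adapts a language of Alt and Mehlhorn [AM75]. Gajser [Gaj14] turned the gap for one-tape time into a decidability threshold, which suggested (3). Van den Dries and Moschovakis [DM04] proved logarithmic lower bounds for deciding squares and primes from Presburger operations. Certificates by small moduli occur in the study of unary nondeterministic automata [PRS97]. Unlike these devices, our formulas may quantify freely over the heap and over all numbers.

Several tools are also borrowed. Coding numbers by tuples of digits is standard [Sch05]. We eliminate single quantifiers as Cooper does [Coo72], and blocks of quantifiers as Haase et al. do [HKMMZ24], refining the bounds according to the type. Milchior [Mil17] extracted functions of nontrivial slope from non-regular Presburger relations. Our local addition is a discrete analogue of the group intervals in [PS98].

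Sections 2 and 3 fix the arithmetic and the logics. Section 4 gives the linear translation. Sections 5 and 6 prove the lower bounds and their tightness. Section 7 treats decidability, Section 8 treats squares, and Section 9 lists open questions.

## 2. Arithmetic

In this section, we collect the facts about arithmetic that we will use.

Formulas of arithmetic use $0,s,+,\times,\le$ and are read in $\mathbb N=\{0,1,\dots\}$. A formula is *bounded* if all its quantifiers have the form $\forall x\le t$ or $\exists x\le t$. A *$\Pi^0_1$ formula* is $\forall y\,B$ with $B$ bounded. We write $\|\vec v\|$ for the maximum norm.

A relation is *Presburger* if it is definable in $(\mathbb N,+)$. A *congruence* is a condition $x\equiv r \pmod d$ with fixed $r$ and $d$. Truth in $(\mathbb N,+)$ is decidable, and the following facts are standard [Coo72, GS66].

- **(P1)** A Presburger relation is a Boolean combination of congruences and linear inequalities with integer coefficients. Hence it is defined by a bounded formula, and a Presburger subset of $\mathbb N$ is ultimately periodic.
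- **(P2)** A Presburger relation is a finite union of *linear sets* $\vec v_0+\mathbb N\vec v_1+\dots+\mathbb N\vec v_r$. A Presburger function is affine on each of finitely many Presburger pieces.
- **(P3)** For Presburger $R$, let $D$ be a common multiple of the moduli in (P1). The number of $y$ for which $R(\vec x,y)$ and $R(\vec x,y+D)$ differ is bounded independently of $\vec x$.

We also need a theorem on polyhedra. Part (1) follows from [Sch86, Chapter 8] and Cramer's rule. Part (2) is the proximity theorem of Cook, Gerards, Schrijver and Tardos [Sch86, Theorem 17.2], with the zero objective function.

**Theorem 2.1.** *Let $M\eta\le c$ be an integer system in $N$ unknowns that includes $\eta\ge0$. Suppose that its set $P$ of real solutions is nonempty and that all minors of $M$ have absolute value at most $\Delta$.*

1. *$P$ is the convex hull of its vertices plus a cone generated by integer vectors of norm at most $\Delta$. Each vertex is $B^{-1}c_B$, where $B$ consists of $N$ independent rows of $M$ and $c_B$ consists of the corresponding entries of $c$. Its norm is at most $N\Delta\|c\|$.*
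2. *If $P$ has an integer point, then every point of $P$ is within distance $N\Delta$ of an integer point of $P$.*

## 3. Separation logic with Presburger relations

In this section, we define the logics, their types, and the cost of a formula.

The terms and formulas of $\mathsf{SLN}$ are
$$t::=x\mid 0\mid s(t),\qquad A::=t=t\mid t\hookrightarrow t\mid\neg A\mid A\wedge A\mid A\vee A\mid\exists xA\mid\forall xA .$$
A *heap* $h$ is a finite partial function from $\mathbb N$ to $\mathbb N$, and $|h|$ is its number of cells. Quantifiers range over $\mathbb N$, and the connectives are classical. The atom $t\hookrightarrow u$ means $h(t)=u$. We abbreviate $t\hookrightarrow t_0\wedge\dots\wedge s^d(t)\hookrightarrow t_d$ by $(t\hookrightarrow t_0,\dots,t_d)$.

For a finite set $\Gamma$ of Presburger relations, $\mathsf{SLN}[\Gamma]$ adds atoms for $\le$, for all congruences, and for the relations in $\Gamma$. We write $\mathsf{SLN}[+]$ when $\Gamma$ consists of the graph of addition.

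Throughout, a *logic* is either $\mathsf{SLN}$ or some $\mathsf{SLN}[\Gamma]$. A formula is *pure* if it does not contain $\hookrightarrow$. A relation is *definable* in a logic if a pure formula defines it. Definable relations are Presburger.

**Definition 3.1 (Type).** A *2-inequality* is any inequality $\sum c_ix_i\le c_0$ with integer coefficients. It is a *1-inequality* if it has at most two variables. It is a *0-inequality* if its left side is $x-y$, $x$, $-x$ or $0$.

The *type* of $\mathsf{SLN}[\Gamma]$ is the least $\tau$ such that each relation in $\Gamma$ is a Boolean combination of congruences and $\tau$-inequalities. The type of $\mathsf{SLN}$ is $0$.

We put
$$\theta_0(n)=\max(1,n),\qquad\theta_1(n)=\max(1,\log_2\theta_0(n)),\qquad\theta_2(n)=\theta_1(\theta_1(n)),$$
and $G_0(t)=t$, $G_1(t)=2^t$, $G_2(t)=2^{2^t}$. Thus $\theta_\tau(G_\tau(t))=t$ for $t\ge1$.

**Definition 3.2 (Cost).** For a formula $A(x_1,\dots,x_k)$ with $k\ge1$, let
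$$\mathrm{cost}_A(\vec n)=\min\{|h| : h\not\models A(\vec n)\},$$
where $\min\emptyset=\infty$. The formula $A$ *represents* the relation $P=\{\vec n:\mathrm{cost}_A(\vec n)=\infty\}$. It *has cost* $O(g)$ if $\mathrm{cost}_A(\vec n)=O(g(\|\vec n\|))$ for $\vec n\notin P$. Cost $o(g)$ and bounded cost are understood in the same way.

In these terms, [IT26, Sections 4 and 5] shows that every $\Pi^0_1$ formula is represented in $\mathsf{SLN}$.

## 4. Translation with heaps of linear size

In this section, we store computations in heaps and use them to improve the translation.

Our heap condition follows the table heap condition of [IT26], in that each entry must be justified by another one.

**Definition 4.1 (System).** A *system* $S$ with parameters $\vec z$ consists of pure formulas $I(\vec z,\vec u)$, $T(\vec z,\vec u,\vec v)$ and $F(\vec z,\vec u)$, where the *states* $\vec u,\vec v$ have $d$ components. A *run* is a nonempty finite sequence of states that starts in $I$ and follows $T$. It *accepts* if it ends in $F$. Let $\mathrm{len}_S(\vec z)$ be the least number of states in an accepting run, or $\infty$ if there is none. Define
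$$\begin{aligned}
\mathsf{Rec}(a,\vec u)&\equiv(a\hookrightarrow0,s(u_1),\dots,s(u_d)),\\
\mathsf{Tab}(\vec u)&\equiv\exists a\,\mathsf{Rec}(a,\vec u),\\
H_S&\equiv\forall a\vec v\,\bigl(\mathsf{Rec}(a,\vec v)\to I(\vec z,\vec v)\vee\exists a'\vec u\,(a=s^{d+1}(a')\wedge\mathsf{Rec}(a',\vec u)\wedge T(\vec z,\vec u,\vec v))\bigr),\\
A_S&\equiv\neg\bigl(H_S\wedge\exists\vec u\,(\mathsf{Tab}(\vec u)\wedge F(\vec z,\vec u))\bigr).
\end{aligned}$$

The next lemma says that $H_S$ admits only correct entries, and that runs can be stored with constant overhead.

**Lemma 4.2.** *Let $S$ be a system.*

1. *If $h\models H_S$, then every state satisfying $\mathsf{Tab}$ is the last state of a run.*
2. *Given runs with $t$ states in total, some heap with $(d+1)t$ cells satisfies $H_S$ and makes $\mathsf{Tab}$ hold of exactly their states.*
3. *$A_S$ represents the set of parameters with no accepting run, and $\mathrm{cost}_{A_S}\le(d+1)\,\mathrm{len}_S$.*

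*Proof.* Claim (1) follows by induction on the address of the entry. For (2), write the entries of the runs consecutively from address $0$. Only the first cell of an entry contains $0$, so no other entries arise. Claim (3) follows from (1) and (2). ∎

We now give the translation. It keeps an operation table for digits in a small base, and a counter that converts the arguments into this base.

**Theorem 4.3.** *From a $\Pi^0_1$ formula $\forall y\,B(\vec x,y)$ and an integer $r\ge1$, one can compute an $\mathsf{SLN}$ formula $A(\vec x)$ representing it and a constant $c$ such that*
$$\mathrm{cost}_A(\vec n)\le c\,(1+\|\vec n\|+p^{1/r})\qquad\text{whenever }B(\vec n,p)\text{ is false.}$$
*In particular, every bounded formula is represented in $\mathsf{SLN}$ with cost $O(\theta_0)$.*

*Proof.* Choose $g\ge1$ such that, whenever $t\ge2$ and $\|\vec n\|,p\le t$, all values met in evaluating $B(\vec n,p)$ are at most $t^g$. Put $e=5gr$.

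Let $\mathcal N_N$ be $\{0,\dots,N-1\}$ with the graphs of $+$ and $\times$. Unnesting the terms of $B$ gives a first-order formula $C(\vec x)$, independent of $N$, that says in $\mathcal N_N$: there are $t\ge2$ and $p$ such that $\|\vec x\|,p\le t$, $t^g<N$, and $B(\vec x,p)$ is false.

We use a system $S$ with a parameter $b\ge2$. It has two kinds of states, distinguished by a tag and padded to equal length. The all-zero state of each kind is initial.

A *product state* is $(i,j,k,u,v)$. Its steps are
$$\begin{aligned}
(0,j,0,0,0)&\to(0,j+1,0,0,0)&&\text{if }j+1\ne b,\\
(i,j,j,u,v)&\to(i+1,j,0,u,v)&&\text{if }i+1\ne b,\\
(i,j,k,u,v)&\to(i,j,k+1,u',v')&&\text{if }k+1\ne b,
\end{aligned}$$
where $(u',v')$ is $(u+1,0)$ if $v+1=b$, and $(u,v+1)$ otherwise. Every reachable product state has all components below $b$ and satisfies $ij+k=ub+v$. Each triple $i,j,k<b$ is reached by a run with at most $2b^2$ states.

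A *numeral state* is $(w,d_1,\dots,d_e)$. A step increments both $w$ and the base-$b$ numeral $d_1\dots d_e$, provided the numeral does not overflow. All steps of both kinds are expressed by pure $\mathsf{SLN}$ formulas.

Write $\mathsf{Prod}$ and $\mathsf{Num}$ for $\mathsf{Tab}$ on the two kinds of states. Put $\mathsf{Dig}(j)\equiv\mathsf{Prod}(0,j,0,0,0)$ and
$$\begin{aligned}
\mathsf{Full}\equiv{}&\mathsf{Dig}(0)\wedge\forall j\,(\mathsf{Dig}(j)\to s(j)=b\vee\mathsf{Dig}(s(j)))\\
&\wedge\forall ijk\,(\mathsf{Dig}(i)\wedge\mathsf{Dig}(j)\wedge\mathsf{Dig}(k)\to\exists uv\,\mathsf{Prod}(i,j,k,u,v)).
\end{aligned}$$
Under $H_S\wedge\mathsf{Full}$, Lemma 4.2 shows that $\mathsf{Dig}$ defines $\{0,\dots,b-1\}$ and that $\mathsf{Prod}$ gives the two digits of $ij+k$. Taking $j=1$ gives addition of digits. Schoolbook addition and multiplication of $e$-digit numerals use a fixed number of these operations. Hence $e$-tuples of digits interpret $\mathcal N_{b^e}$, by formulas independent of $b$.

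Let $C^*$ be the translation of $C$ under this interpretation. With an $e$-tuple $X_i$ for each $x_i$, put
$$A(\vec x)\equiv\neg\exists b\vec X\,\Bigl(b\ne0\wedge b\ne s(0)\wedge H_S\wedge\mathsf{Full}\wedge\bigwedge_i\mathsf{Num}(x_i,X_i)\wedge C^*(\vec X)\Bigr).$$

If a heap refutes $A(\vec n)$, then $C(\vec n)$ holds in some $\mathcal N_{b^e}$. So $\forall y\,B(\vec n,y)$ is false.

Conversely, suppose that $B(\vec n,p)$ is false. Let $t=\max(2,\|\vec n\|,p)$ and $b=\lfloor t^{1/(5r)}\rfloor+1$, so that $b^e>t^g$. Store one run for each triple of digits, and the numeral run up to $\|\vec n\|$. The resulting heap refutes $A(\vec n)$. These runs have at most $2b^5+\|\vec n\|+1$ states, and $b^5\le32\,t^{1/r}$. The bound follows from Lemma 4.2.

For a bounded formula, take $y$ to be a dummy variable and $p=0$. ∎

## 5. Lower bounds on heap size

In this section, we fix a logic of type $\tau$ and prove that unbounded cost cannot be $o(\theta_\tau)$.

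We first describe the heaps with $m$ cells that satisfy a formula, with constants independent of $m$. We then eliminate the cells.

**Definition 5.1 (Simple set).** The *weight* of $\sum c_ix_i\le c_0$ is $|c_0|+\sum|c_i|$. A subset of $\mathbb N^r$ is *$D$-simple* if it is a finite union of conjunctions of congruences modulo $D$ and $\tau$-inequalities of weight at most $D$.

The $D$-simple sets are closed under finite unions and intersections. They are $D'$-simple for every multiple $D'$ of $D$, and their complements are $2D$-simple. The next lemma handles projection. Its bound does not involve the dimension.

**Lemma 5.2.** *The projection of a $D$-simple set along one coordinate is $(3D^3)!$-simple.*

*Proof.* It suffices to eliminate $y$ from one conjunction that contains $y\ge0$ and a congruence $y\equiv\rho\pmod D$. Fix the other variables $\vec z$, and suppose that $y$ is the least solution. Then $y-D$ violates some lower bound $ay\ge\ell(\vec z)$ of the conjunction, with $1\le a\le D$. Hence $ay=\ell(\vec z)+j$ for some $0\le j<aD$.

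The projection is therefore a union over the lower bounds and these $j$. Each member requires $\ell(\vec z)+j\equiv a\rho\pmod{aD}$ and substitutes $(\ell(\vec z)+j)/a$ for $y$ in the inequalities. The first requirement depends only on the residues of $\vec z$ modulo $aD$. After multiplication by $a$, the inequalities have weight at most $3D^3$.

They are still $\tau$-inequalities. For $\tau=1$, the expression $\ell$ has at most one variable. For $\tau=0$, we replace $y$ by a constant or by a variable plus a constant. ∎

Let $X_m(A)$ be the set of tuples $(\vec n,a_1,v_1,\dots,a_m,v_m)$ such that the $a_i$ are distinct and the heap $\{a_i\mapsto v_i\}$ satisfies $A(\vec n)$.

**Lemma 5.3.** *Each $X_m(A)$ is definable, effectively in $A$ and $m$. From $A$ one can compute $D$ such that $X_m(A)$ is $D$-simple for all $m$.*

*Proof.* Replace each atom $t\hookrightarrow u$ by $\bigvee_{i\le m}(t=a_i\wedge u=v_i)$, and require the $a_i$ to be distinct. These conditions and the pure atoms are simple with a bound independent of $m$. For relations in $\Gamma$, this uses the definition of the type. Now use induction on $A$, the closure properties and Lemma 5.2. ∎

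The following lemma is the core of the lower bound. It says that any behavior on heaps with at most $m$ cells already occurs at small arguments.

**Lemma 5.4.** *From $A(x_1,\dots,x_k)$ one can compute an integer $C\ge1$ with the following property. For all $m$ and $\vec n$ there is $\vec n'$ such that*
$$\|\vec n'\|\le G_\tau(C(m+1)),\qquad\min(\mathrm{cost}_A(\vec n'),m+1)=\min(\mathrm{cost}_A(\vec n),m+1).$$

*Proof.* Take $D$ for $\neg A$ from Lemma 5.3. Let $\rho$ be the vector of residues of $\vec n$ modulo $D$. We consider only arguments $D\xi+\rho$ with $\xi\in\mathbb N^k$.

*Step 1: integer systems.* Fix $j\le m$ and put $N=2j$. Split the heap variables into residue classes modulo $D$, writing them as $D\eta+\rho'$. Divide each inequality by $D$ and round its constant down. Then a heap with $j$ cells refutes $A(D\xi+\rho)$ if and only if one of finitely many systems
$$M\eta\le c+M'\xi\tag{a}$$
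has a solution $\eta\in\mathbb Z^N$. Each system includes $\eta\ge0$ and has $\|c\|\le D$. The rows of $(M\mid-M')$ are coefficient vectors of $\tau$-inequalities of weight at most $D$.

For $\tau=0$, each row has at most one $1$, at most one $-1$, and no other nonzero entry. Such a matrix is totally unimodular, and we put $\Delta=1$. Otherwise we put $\Delta=D^{2m+k}$. A determinant is bounded by the product of the absolute row sums, so in all cases $\Delta$ bounds the minors of $(M\mid M')$.

*Step 2: eliminating the cells.* If $N=0$, there is nothing to eliminate. Otherwise, by Theorem 2.1, (a) has an integer solution if and only if it has one of the form
$$\eta=B^{-1}(c_B+M'_B\xi)+\delta,\qquad(\det B)\,\delta\in\mathbb Z^N,\quad\|\delta\|\le N\Delta.\tag{b}$$
There are finitely many pairs $(B,\delta)$, and they do not depend on $\xi$.

Substitute (b) in a row of (a) and multiply by $|\det B|$. The result is an integer inequality in $\xi$. By the Schur complement formula, each coefficient is zero or, up to sign, a minor of $(M\mid M')$. So the coefficients are at most $\Delta$ in absolute value. The absolute value of the constant is at most
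$$\Delta D+N\Delta D^2+N\Delta^2D<\beta:=4(m+1)D^2\Delta^2 .$$

*Step 3: integrality.* If $QB^{-1}M'_B$ is an integer matrix, then the integrality of (b) depends only on $\xi$ modulo $Q$. For $\tau=0$ we take $Q=1$, and for $\tau=2$ we take $Q=\Delta!$.

For $\tau=1$ we claim that $Q=(D!)^{2m}$ works. Form a multigraph on the $N$ unknowns, with an edge for each row of $B$ that has two nonzero entries. Such a row is zero in $M'_B$. Since $B$ is nonsingular, a component with $p$ unknowns has exactly $p$ rows, and at least $p-1$ of them are edges.

If all $p$ rows are edges, then $B^{-1}M'_B$ vanishes on this component. Otherwise the component is a tree, and one further row contains a single unknown. Starting from that unknown, we solve along the tree. Each step divides by one entry of absolute value at most $D$. So the denominators in $B^{-1}M'_B$ divide $(D!)^p$, which proves the claim.

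*Step 4: a small argument.* Write $\vec n=D\xi_0+\rho$. It suffices to find a small $\xi\equiv\xi_0\pmod Q$ that gives every inequality from Step 2, for all $j\le m$, the same truth value as $\xi_0$ does.

These truth values form a system with coefficients at most $\Delta$ and constants at most $\beta$. Substitute $\xi=Q\zeta+(\xi_0\bmod Q)$, divide by $Q$, and round down. We obtain a system in $\zeta\ge0$ that has an integer solution. Its minors are at most $\Delta'=k!\Delta^k$, and its constants are at most $\beta+k\Delta$. By Theorem 2.1, it has an integer solution of norm at most $k\Delta'(\beta+k\Delta+1)$. Thus $\vec n'=D\xi+\rho$ satisfies
$$\|\vec n'\|\le DQ\,\bigl(k\Delta'(\beta+k\Delta+1)+1\bigr).$$
The right side is $O(m+1)$ for $\tau=0$, is $2^{O(m+1)}$ for $\tau=1$, and is $2^{2^{O(m+1)}}$ for $\tau=2$. The constants are computable from $D$ and $k$. ∎

The gap follows at once.

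**Theorem 5.5.** *Let $A$ represent $P$ in a logic of type $\tau$. Exactly one of the following holds.*

1. *$A$ has bounded cost, and $P$ is definable.*
2. *There is $c>0$ such that $\mathrm{cost}_A(\vec n)\ge c\,\theta_\tau(\|\vec n\|)$ for infinitely many $\vec n\notin P$.*

*Proof.* Suppose that the cost is at most $m$ outside $P$. Then the complement of $P$ is the union of the projections of $X_j(\neg A)$ for $j\le m$. So (1) holds, and (2) fails.

Otherwise, infinitely many integers $m\ge1$ are values of $\mathrm{cost}_A$. By Lemma 5.4, each such value is attained at some $\vec n'$ with $\theta_\tau(\|\vec n'\|)\le C(m+1)\le2Cm$. So (2) holds. ∎

Together with Theorem 4.3, this answers our question for the original logic.

**Corollary 5.6.** *Let $P$ be defined by a bounded formula. If $P$ is definable in $(\mathbb N,0,s)$, then it is represented in $\mathsf{SLN}$ with cost $0$. Otherwise it is represented with cost $O(\theta_0)$, and no $\mathsf{SLN}$ formula represents it with cost $o(n)$.*

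## 6. Tightness of the lower bounds

In this section, we show that every logic attains its threshold.

The relations in $\Gamma$ may contain arithmetic only in a hidden form, for example on a narrow cone. We therefore begin by extracting one of two usable operations. Until Theorem 6.4, we work in a fixed $\mathsf{SLN}[\Gamma]$.

**Definition 6.1 (Slope and local addition).** A rational $\lambda\ge0$ is a *slope* if the relation $z=\lambda y$ is definable. A *basic term* is an expression $\lambda x+c$, where $\lambda$ is a slope and $c$ is rational. Constants count as basic terms.

A relation $E\subseteq\mathbb N^4$ is *complete* on an interval if $E(u,u+j,u',u'+j)$ holds whenever $j\ge0$ and these four numbers lie in the interval. The logic has *local addition* if some definable $E$ is complete on arbitrarily long intervals and $E(u,v,u',v')$ always implies $v-u=v'-u'$.

The numbers $0$ and $1$ are always slopes. For a basic term, the relation $z=\lambda y+c$ is empty or a translate of $z=\lambda y$, so it is definable.

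The next lemma says that, without local addition, a definable function can only select among finitely many basic terms.

**Lemma 6.2.** *Suppose that there is no local addition. For every definable $f:\mathbb N^k\to\mathbb N$ there is a finite set of basic terms such that, at each point, $f$ agrees with one of them.*

*Proof.* We use induction on the number of variables. The case of no variables is trivial.

Consider $f(\vec x,y)$. By (P2) and (P3), there is $D$ such that, for each $\vec x$, the three points with last coordinates $y-D,y,y+D$ lie in one affine piece for all but boundedly many $y$. Put $\delta(y)=f(\vec x,y+D)-f(\vec x,y)$. Then there is a finite set $\Phi\subseteq\mathbb Z$ such that
$$y\ge D\quad\text{and}\quad\delta(y-D)=\delta(y)\in\Phi$$
holds for all but boundedly many $y$. Call the exceptions the *breaks* of $\vec x$. Each condition $\delta(y)=e$ is expressible with the successor. Hence the $i$-th break $g_i(\vec x)$, taken to be $0$ if there is none, is definable.

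For $e\in\Phi\setminus\{0\}$, let $R_e(y,y',z,z')$ say that, for some $\vec x$ and $\ell\ge0$,
$$y'=y+D\ell,\qquad f(\vec x,y)=z,\qquad f(\vec x,y')=z',\qquad\delta(y+Di)=e\ \text{ for all }i<\ell .$$
This relation is definable using order and congruences, and it implies $z'=z+e\ell$. Let
$$T_e=\{(y,z,\ell):R_e(y,y+D\ell,z,z+e\ell)\},$$
which is a Presburger set.

*Claim.* There is $\ell_*$ such that $Dz-ey$ is bounded on the triples of $T_e$ with $\ell\ge\ell_*$.

Suppose not. By (P2), both $\ell$ and $Dz-ey$ are unbounded on some linear subset of $T_e$. Taking one of its periods, or the sum of two, we find a ray $(y_0,z_0,\ell_0)+\mathbb N(y_1,z_1,\ell_1)$ in $T_e$ with
$$\ell_1>0,\qquad\kappa:=Dz_1-ey_1\ne0 .$$
Put $y(t,i)=y_0+ty_1+Di$ and $z(t,i)=z_0+tz_1+ei$. Then
$$R_e\bigl(y(t,i),y(t,i'),z(t,i),z(t,i')\bigr)\qquad\text{for }0\le i\le i'\le t .$$
Replacing $(t,i)$ by $(t-er,\,i+z_1r)$ leaves $z(t,i)$ unchanged and adds $\kappa r$ to $y(t,i)$. Define
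$$E'(u,v,u',v')\equiv\exists zz'\,\bigl(R_e(u,v,z,z')\wedge R_e(u',v',z,z')\bigr).$$
Since $e\ne0$, this implies $v-u=v'-u'$. Given $W$, take $t$ large and put $y_*=y(2t,t)$. Then
$$E'(y_*+\kappa r,\ y_*+\kappa r+Dj,\ y_*+\kappa r',\ y_*+\kappa r'+Dj)$$
holds for all $|r|,|r'|\le W$ and $0\le j\le W$.

Let $E$ be the union of the translates of $E'$ by $(p,p+q,p',p'+q)$, for $0\le p,p'<|\kappa|$ and $0\le q<D$. Then $E$ is definable, implies equality of the differences, and is complete on $[y_*,y_*+W]$. Since $E$ does not depend on $W$, we have local addition. This contradiction proves the claim.

Choose one $\ell_*\ge1$ for all $e$, and fix $(\vec x,y)$.

*Case 1.* Some break is within distance $D\ell_*$ of $y$. Then $f(\vec x,y)$ is the value of one of the finitely many definable functions $f(\vec x,\max(0,g_i(\vec x)+j))$ with $|j|\le D\ell_*$. The induction hypothesis applies to these functions.

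In the remaining cases, let $b$ be the largest break below $y$ that is congruent to $y$ modulo $D$. It exists because $0,\dots,D-1$ are breaks. Then $\delta$ has a constant value $e\in\Phi$ on $b,b+D,\dots,y+D\ell_*$.

*Case 2.* $e=0$. Then $f(\vec x,y)=f(\vec x,b)$, which is again the value of a function from Case 1.

*Case 3.* $e\ne0$. Then $(y,f(\vec x,y))$ lies in the definable set $U_e=\{(y,z):(y,z,\ell_*)\in T_e\}$. By the claim, $U_e$ is covered by finitely many lines $z=\lambda y+c$ with $\lambda=e/D$. If $U_e$ is finite, then constants suffice. Otherwise $\lambda>0$, and it remains to show that $\lambda$ is a slope.

The partial function $\mu(y)=\max\{z:(y,z)\in U_e\}$ is definable. It agrees with one of the lines on an infinite Presburger set, and hence on an infinite arithmetic progression. Its restriction to that progression is a definable ray with gradient $\lambda$. The relation $z=\lambda y$ is a finite union of translates of this ray. ∎

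We now pass from functions to relations.

**Proposition 6.3.** *A logic of type $2$ has local addition. A logic of type $1$ has local addition or a slope other than $0$ and $1$.*

*Proof.* Assume that there is no local addition. We show by induction on the arity that every definable relation is a Boolean combination of congruences and comparisons between basic terms. It follows that the type is at most $1$, and that it is $0$ if the only slopes are $0$ and $1$.

Arity zero is trivial. For $R(\vec x,y)$, take $D$ from (P3), and let $Z(\vec x)$ be the set of $y$ for which $R(\vec x,y)$ and $R(\vec x,y+D)$ differ. Finitely many definable functions enumerate $Z(\vec x)$. By Lemma 6.2, there is a finite set $\Theta$ of basic terms whose values at $\vec x$ always include $Z(\vec x)$.

The induction hypothesis applies to the definable relations $t(\vec x)\in Z(\vec x)$ for $t\in\Theta$, and $R(\vec x,j)$ for $j<D$. Now $R(\vec x,y)$ differs from $R(\vec x,y\bmod D)$ exactly when an odd number of $z\in Z(\vec x)$ satisfy $z<y$ and $z\equiv y\pmod D$. So $R$ is determined by the relations just listed, by comparisons among $y$ and the terms of $\Theta$, and by the residues of the variables modulo a fixed number. ∎

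Call a system with one parameter a *clock* if $\mathrm{len}_S$ is everywhere finite and unbounded. Clocks will be used in Section 7. We construct them together with the examples.

**Theorem 6.4.** *In every logic of type $\tau$, the following hold.*

1. *There is a clock $S$ with $\mathrm{len}_S=O(\theta_\tau)$.*
2. *Some subset of $\mathbb N$ that is defined by a bounded formula, and is not Presburger, is represented with cost $O(\theta_\tau)$.*

*Proof.* By Proposition 6.3, three cases suffice.

*Case 1.* $\tau=0$. Counting down from $n$ to $0$ is a clock. For (2), apply Theorem 4.3 to the squares.

In the other cases, by Lemma 4.2, it suffices for (2) to accept a suitable set by short runs, since its complement is then represented.

*Case 2.* $\tau=1$ and there is a slope other than $0$ and $1$. Inverting it if necessary, write it as $\alpha/\beta$ with coprime $0<\alpha<\beta$. Start from $u=n$, replace $u$ by $\alpha u/\beta$ while $u$ is a positive multiple of $\beta$, and then accept. For $n>0$, the number of steps is the largest $v=v(n)$ with $\beta^v\mid n$. This is a clock of length $O(\theta_1)$.

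With a parity bit, the system can accept exactly when $v(n)$ is odd. This condition is defined by a bounded formula, because the graph of exponentiation is [HP93, Chapter V]. It has no ultimate period $p$, since $p\beta^j$ and $p\beta^{j+1}$ disagree for every $j$.

*Case 3.* There is local addition. We first describe systems with an input $w$ that use only order and the graph of addition on $[0,w]$. They accept $w\le2$ immediately.

For $w\ge3$, let $\nu(w)<w$ be the least positive integer that does not divide $w$. Since $\mathrm{lcm}(1,\dots,\nu(w)-1)$ divides $w$, Chebyshev's bound gives $\nu(w)=O(\log w)$.

The states are $(p,a,b)\in[0,w]^3$. Each $(p,1,p)$ is initial, and the steps are
$$(p,a,b)\to(p,2a,2b),\qquad(p,a,b)\to(p,2a+1,2b+p).\tag{c}$$
A state is accepting if $0<w-b<a$. After $t$ steps we have $b=ap$ and $2^t\le a<2^{t+1}$. Thus an accepting run with $t$ steps exists if and only if some $a\le w$ in this range does not divide $w$. For the if-direction, take $p=\lfloor w/a\rfloor$ and follow the binary digits of $a$. The shortest accepting run has $\lfloor\log_2\nu(w)\rfloor$ steps, so this is a clock of length $O(\theta_2)$.

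For (2), add a register that starts at $w$ and must be halved exactly in each step. This imposes the condition $2^t\mid w$. If the new system accepts in $t$ steps, then $\nu(w)<2^{t+1}$ and all powers of $2$ below $2^{t+1}$ divide $w$. So $\nu(w)$ is not a power of $2$. Conversely, if $\nu(w)$ is not a power of $2$, then $t=\lfloor\log_2\nu(w)\rfloor$ works.

The accepted set is defined by a bounded formula. It has no ultimate period $p$. Indeed, for a prime power $j>p$, the number $\mathrm{lcm}(1,\dots,j-1)$ is a multiple of $p$ with least non-divisor $j$. We may take $j$ to be either a large power of $2$ or a large prime.

It remains to run these systems in our logic. Let $E$ witness local addition, and add all tuples $(u,u,u',u')$ to it. Completeness on $[u,n]$ is definable: it says that $E(x,y,x',y')$ implies $E(x,y+1,x',y'+1)$ whenever $u\le x\le y<n$ and $u\le x'\le y'<n$.

Let $u(n)$ be the least $u\le n$ for which this holds, and put $w(n)=n-u(n)$. Code $i\le w(n)$ by $u(n)+i$. Then $i+j=k$ is expressed by
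$$E(u(n),\ u(n)+i,\ u(n)+j,\ u(n)+k).$$
So, with parameter $n$, we can run both systems on the input $w(n)\le n$.

We have $w(0)=0$, and $w$ is unbounded. Also $w(n+1)\le w(n)+1$, because completeness passes to subintervals. Hence $w$ is a Presburger function onto $\mathbb N$. The first system therefore remains a clock. The preimage under $w$ of the second accepted set is defined by a bounded formula. It is not Presburger, since otherwise its image would be. ∎

**Example 6.5.** Let $\Gamma$ consist of the relation $x+y=z\wedge x\le y\le2x$. After symmetrizing, we can add any two numbers in $[n,2n]$. Comparing $u+v'$ with $u'+v$ then gives local addition. So this restricted addition has the same threshold, $\log\log n$, as full addition.

## 7. Decidability and $\Sigma^0_1$-completeness under a memory bound

In this section, we show that the same thresholds govern decidability.

The translation of [IT26] fails for $\Sigma^0_1$ formulas because the existential witness may depend on the heap. We instead ask for one witness that works for all heaps within a memory bound.

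Fix a logic and a computable nondecreasing $f:\mathbb N\to\mathbb N$. A *witness* for $A(\vec x)$ is a tuple $\vec n$ such that $A(\vec n)$ holds in all heaps with at most $f(\|\vec n\|)$ cells. The *witness problem* asks whether a given formula has a witness.

**Theorem 7.1.** *Let the logic have type $\tau$, and let $f$ be computable and nondecreasing. The witness problem is $\Sigma^0_1$-complete if $\liminf_n f(n)/\theta_\tau(n)>0$, and is decidable otherwise.*

*Proof.* By Lemma 5.3, we can decide whether a given tuple is a witness. So the problem is in $\Sigma^0_1$.

Suppose that the lower limit is $0$. Given $A$, compute $C$ from Lemma 5.4, and search for $N$ with $G_\tau(C(f(N)+1))\le N$. The search terminates by the assumption. If $\vec n$ is a witness with $\|\vec n\|>N$, then $\mathrm{cost}_A(\vec n)>f(N)$. Lemma 5.4 gives $\vec n'$ with $\|\vec n'\|\le N$ and
$$\mathrm{cost}_A(\vec n')>f(N)\ge f(\|\vec n'\|).$$
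So it suffices to test the tuples of norm at most $N$.

Suppose that the lower limit is positive. Take the clock $S$ of Theorem 6.4, with $d$ components. Choose $K$ and $n_0$ such that
$$(d+4)\bigl(\mathrm{len}_S(n)/K+2\bigr)\le f(n)\qquad\text{for }n\ge n_0 .$$
We reduce from halting of a two-counter machine $Z$ started with zero counters. Its configurations have three components, and its steps are pure $\mathsf{SLN}$ formulas.

Run $S$ and $Z$ in lockstep, allow no step after $Z$ halts, and accept when $S$ accepts. Let $S'$ perform between $1$ and $K$ of these steps in each of its own steps. Put
$$A_Z(x)\equiv A_{S'}(x)\wedge\bigwedge_{i<n_0}x\ne s^i(0).$$

If $Z$ never halts, then $\mathrm{len}_{S'}\le\mathrm{len}_S/K+2$. By Lemma 4.2, each $n\ge n_0$ is refuted within $f(n)$ cells. Each $n<n_0$ is refuted by the empty heap. Thus there is no witness.

If $Z$ halts, then $S'$ has no accepting run whenever $\mathrm{len}_S(n)$ is large enough. This happens for infinitely many $n$, and every such $n\ge n_0$ is a witness. ∎

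## 8. Optimal heaps for squares

In this section, we work in $\mathsf{SLN}[+]$ and determine the optimal cost of the bounded formula $\exists y\le x\,(y\times y=x)$ at every argument.

The next lemma says that a small heap can refute a formula at a large number only if the formula is refutable along a whole progression.

**Lemma 8.1.** *For every $A(x)$ there is $C\ge2$ with the following property. If a heap with $m$ cells refutes $A(n)$ and $n>C^{m+1}$, then there is $d$ with $1\le d\le C^{m+1}$ such that $A(n+dj)$ is refuted by some heap for every $j\ge0$.*

*Proof.* Take $D$ for $\neg A$ from Lemma 5.3, and split into residue classes as in Step 1 of Lemma 5.4. The given refutation becomes an integer point $(\xi,\eta)$ of a polyhedron in dimension $N=2m+1$, all of whose integer points are refutations. The minors of its matrix are at most $\Delta=D^N$, and its constants are at most $D$.

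By Theorem 2.1, the vertices have norm at most $N\Delta D$. For large enough $C$, the hypothesis gives $\xi>N\Delta D$. So the cone has an integer generator whose first coordinate lies between $1$ and $\Delta$. Adding its multiples to $(\xi,\eta)$ proves the claim with $d\le D\Delta$. ∎

For a nonsquare $n$, let $q(n)$ be the least modulus for which $n$ is not a square. Some prime $p$ occurs in $n$ with an odd exponent $v$, so $q(n)\le p^{v+1}\le n^2$.

**Theorem 8.2.** *Some formula of $\mathsf{SLN}[+]$ represents the squares with cost $O(\log q(n))$ at every nonsquare $n$. For every formula $A$ of $\mathsf{SLN}[+]$ that represents the squares, there is $c>0$ such that $\mathrm{cost}_A(n)+1\ge c\log q(n)$ at every nonsquare $n$.*

*Proof.* For the lower bound, let $m=\mathrm{cost}_A(n)$, and take $C$ from Lemma 8.1. If $n\le C^{m+1}$, then $q(n)\le C^{2(m+1)}$. Otherwise $n+d\mathbb N$ contains no square for some $d\le C^{m+1}$. Then $n$ is not a square modulo $d$, so $q(n)\le C^{m+1}$.

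For the upper bound we use Lemma 4.2. The steps (c) verify a product in a number of steps logarithmic in its smaller factor. For odd $p$ and $r<p$, the binary algorithm [SS93] computes the Jacobi symbol $(r/p)$ in $O(\log p)$ steps. It uses only subtraction, halving, comparison and congruences.

Our system guesses the numbers below and verifies one of two conditions by a fixed sequence of such computations.

1. $n=an'$, $\ n'=aj+r$, $\ rr'=aj'+1$, and $b^2<a<(b+1)^2$.
2. $n=b(bn')$ with $b\ge1$, and either $n'\equiv3,5,7\pmod8$, or $n'=pj+r$ with $p$ odd, $r<p$ and $(r/p)=-1$.

In (1), the nonsquare $a$ is coprime to $n'$. In (2), the number $n'$ is not a square. So each condition implies that $n$ is not a square.

Conversely, let $n$ be a nonsquare. By the Chinese remainder theorem, $q(n)$ is a prime power $p^k$. Write $n=p^vn'$ with $p\nmid n'$. Then $v<k$.

If $v$ is odd, then (1) holds with $a=p^v$ and $r,r'<a$. If $v$ is even, then $n'$ is not a square modulo $p^k$. By Hensel's lemma, either $p$ is odd and $(n'/p)=-1$, or $p=2$ and $n'\not\equiv1\pmod8$. So (2) holds with $b=p^{v/2}$. In both cases, every product to be verified has a factor at most $q(n)$. ∎

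The worst case is therefore a question about quadratic nonresidues.

**Corollary 8.3.** *In $\mathsf{SLN}[+]$, the following hold.*

1. *The squares cannot be represented with cost $o(\log\log n)$.*
2. *Suppose that, for some $\sigma<1$, no Dirichlet $L$-function has a zero with real part greater than $\sigma$. Then the squares can be represented with cost $O(\theta_2)$.*
3. *Any representation of the squares with cost $o(\log n)$ implies Vinogradov's conjecture for primes $p\equiv1\pmod4$: the least quadratic nonresidue modulo $p$ is $p^{o(1)}$.*

*Proof.* Claim (1) follows from Theorem 5.5.

Under the hypothesis of (2), every nonprincipal character modulo $k$ takes a value outside $\{0,1\}$ at some positive integer at most $c(\log k)^c$, where $c$ depends only on $\sigma$ [MV07, Section 13.2]. For nonsquare $n$, apply this to the Kronecker symbol $(4n/\cdot)$. We obtain an odd $j\le c(\log4n)^c$ with $(n/j)=-1$. Hence $q(n)\le j$, and Theorem 8.2 applies.

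In (3), Theorem 8.2 gives $q(p)=p^{o(1)}$. So, for large $p$, the number $q(p)$ is a power of a prime $\ell\ne p$. Either $\ell$ is odd and $(p/\ell)=-1$, or $\ell=2$ and $p\equiv5\pmod8$. In both cases quadratic reciprocity and its supplement give $(\ell/p)=-1$. ∎

The hypothesis in (2) follows from the generalized Riemann hypothesis. It is also announced, with $\sigma=7/8$, in the recent preprint [OAI26]. No other result of this paper uses it.

## 9. Conclusion

The polynomial-size heaps in the encoding of Ito and Tatsuta can be made linear for every bounded formula. They cannot be made sublinear for any formula that needs the heap at all. After order, congruences and finitely many Presburger relations are added, the threshold is $n$, $\log n$ or $\log\log n$. Each threshold is attained, and each is the exact boundary of decidability for the witness problem with computable nondecreasing bounds.

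Two questions remain. First, our analysis of types 1 and 2 uses order and congruences, and we have not classified the extensions of $\mathsf{SLN}$ that lack them. Second, in those types we show that some bounded formula attains the threshold, but we do not determine the optimal cost of every bounded formula. It can be larger. The squares contain no infinite arithmetic progression, so by Lemma 8.1 every representation of the nonsquares in $\mathsf{SLN}[+]$ has cost $\Omega(\log n)$.
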